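\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\ep}{\varepsilon}

\title{Privacy amplification with short seeds: the universal$_2$ leakage bound,\\ up to an additive error, for every state and every key length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study key extraction against an eavesdropper whose quantum system has arbitrary finite dimension.
For $n$-bit inputs and $0<\delta\le 1/2$, we construct an ensemble of linear hash functions that uses $O(\log(n/\delta)\log^3 n)$ random bits.
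For every state and every $m\le n$, its first $m$ output bits satisfy the dimension-free form of Hayashi's leakage bound for universal$_2$ hashing, up to the additive error $\delta$.
In contrast, a compressing universal$_2$ ensemble needs $\Omega(n)$ random bits.
We also derive the resulting exponential decreasing rate and equivocation rate.
\end{abstract}

\section{Introduction}
Privacy amplification turns a string that is partly known to an eavesdropper into a secret key.
The standard method applies a function drawn from a universal$_2$ ensemble \cite{CW,BBCM}, and Renner \cite{Ren} proved its security against a quantum eavesdropper.
Hayashi \cite{Hay} bounded the leaked information of this method by a conditional R\'enyi entropy of order $1+s$, and obtained an exponential decreasing rate and the equivocation rate.
Li, Yao and Hayashi \cite{LYH} proved that the sandwiched version of this exponent is optimal above a critical rate.
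Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL} removed the factor that depends on the eavesdropper's spectrum.
Sharp bounds for the trace distance are given in \cite{RT,RC}.

These bounds hold for every input state, but the seed that selects the function has length proportional to the input length.
Quantum-proof extractors \cite{DPVR,BT,ChengWu} have much shorter seeds.
Their guarantee is of a weaker kind: an entropy threshold and a key length are fixed in advance, and nothing is promised for a state whose smooth min-entropy lies below the threshold.

In this paper, we obtain the state-by-state guarantee from a short seed.
Given the input length $n$ and a tolerance $\delta$, we construct a single ensemble of linear maps with a seed of $O(\log(n/\delta)\log^3n)$ bits.
Every prefix of its output satisfies the bound of \cite{Hay,CGHHL} up to the additive error $\delta$, for every state with a finite-dimensional eavesdropper and every $s\in(0,1]$.
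There is no loss in the entropy or in the constant.
For $\delta=1/\mathrm{poly}(n)$, a seed of $O(\log^3 n)$ bits suffices.
We also show that an additive error cannot be avoided with a short seed.

The proof has two parts.
First, we build a multiscale network of invertible linear maps that moves the entropy of a source to the front of the string, without knowing how much entropy there is.
The classical notions closest to this are randomness conductors \cite{CRVW} and source polarization \cite{Ari}.
Second, we show that a short almost universal hash value placed before this string recovers the universal$_2$ bound, both below and above the conditional entropy.

Section \ref{s2} fixes the information quantities.
Section \ref{s3} states the main theorem and the exponent.
Section \ref{s4} compares the seed length with those of earlier methods, and Section \ref{s5} treats the equivocation rate.
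The main theorem is proved in the appendices.

\section{Information quantities}\label{s2}
We write $\log$ for the binary logarithm and $\ln$ for the natural one.
Let $A$ take values in $\bF_2^n$, and let
\[
\rho=\sum_a|a\rangle\langle a|\otimes\rho_a,\qquad \rho^E=\sum_a\rho_a ,
\]
where the operators $\rho_a\ge0$ include the probabilities.
The space $\mathcal H_E$ is finite-dimensional, and we restrict it to the support of $\rho^E$.
For a function $f$ with $M$ possible outputs, put $\omega_z=\sum_{a:f(a)=z}\rho_a$.
The two security criteria are
\begin{align*}
I'(f(A):E|\rho)&:=\sum_z\Tr\omega_z\bigl(\ln\omega_z-\ln(\rho^E/M)\bigr)=\ln M-H(f(A)|E|\rho),\\
d_1'(f(A):E|\rho)&:=\sum_z\|\omega_z-\rho^E/M\|_1 .
\end{align*}
The sandwiched conditional R\'enyi entropy and the min-entropy are
\begin{align*}
\widetilde H_{1+s}(A|E|\rho)&:=-\frac1s\ln\sum_a\Tr\Bigl((\rho^E)^{\frac{-s}{2(1+s)}}\rho_a(\rho^E)^{\frac{-s}{2(1+s)}}\Bigr)^{1+s},\\
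H_{\min}(A|E|\rho)&:=-\log\min\{\Tr\sigma:\ \rho_a\le\sigma\text{ for all }a\}.
\end{align*}
The minimum in the second line is the optimal probability of guessing $A$ from $E$ \cite{KRS}.
The entropy $\widetilde H_{1+s}$ is at least the Petz-type entropy used in the 2012 version of \cite{Hay}, and it tends to $H(A|E|\rho)$ as $s\to0$.

Our benchmark is the following quantity, defined for real $M>0$:
\[
J(M|\rho):=\sum_a\Tr\rho_a\bigl[\ln(\rho_a+\rho^E/M)-\ln(\rho^E/M)\bigr].
\]
With $c_s:=s^s(1-s)^{1-s}\le1$, the trace inequality \cite[Theorem 1]{CGHHL} states that
\begin{equation}\label{J1}
J(M|\rho)\le\frac{c_s}{s}M^se^{-s\widetilde H_{1+s}(A|E|\rho)}\qquad(0<s\le1).
\end{equation}
Since $\ln$ is operator monotone, $J(M|\rho)\le J(M'|\rho)+\ln(M/M')$ for $M'\le M$.
Taking $M'=\min\{M,e^{\widetilde H_{1+s}(A|E|\rho)}\}$, we also get
\begin{equation}\label{J2}
J(M|\rho)\le\max\{0,\ln M-\widetilde H_{1+s}(A|E|\rho)\}+c_s/s .
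\end{equation}

\section{Formulation, seed length and exponential decreasing rate}\label{s3}
Alice and Bob hold $A$, and Eve holds $E$.
They announce a uniformly random bit string $\bX$, the seed, which is independent of $AE$.
Their key is $f_\bX(A)$.
An ensemble with $M$ outputs is universal$_2$ if any two distinct inputs collide with probability at most $1/M$.
For such an ensemble, the first step of Hayashi's proof gives
\[
\rE_\bX I'(f_\bX(A):E|\rho)\le J(M|\rho).
\]
Both \cite[Theorem 1]{Hay} and \cite[Proposition 3.2]{CGHHL} are obtained by estimating this $J$.
We therefore ask for the bound $J$ itself, at all key lengths.
Let $f^{(m)}_\bX$ denote the first $m$ bits of $f_\bX:\bF_2^n\to\bF_2^n$.

\begin{condition}\label{C1}
For every $m\in\{1,\dots,n\}$ and every state $\rho$,
\begin{equation}\label{main}
\rE_\bX I'(f^{(m)}_\bX(A):E|\rho)\le J(2^m|\rho)+\delta .
\end{equation}
\end{condition}

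\begin{thm}\label{th1}
Let $n\ge2$ and $0<\delta\le1/2$. Put $\ell=\log(n/\delta)$ and $\tau=\lceil\log(2+n/\ell)\rceil$.
There is an ensemble of linear maps $f_\bX:\bF_2^n\to\bF_2^n$ that satisfies Condition \ref{C1} and has seed length
\begin{equation}\label{seed}
O\bigl(\ell\,\tau\min\{\ell,\tau^2\}\bigr).
\end{equation}
The implied constant is absolute, and $f_\bX$ can be computed in time polynomial in $n$ and $\ell$.
In particular, for every $m\le n$, every $\rho$ and every $s\in(0,1]$, with $M=2^m$,
\begin{equation}\label{renyi}
\rE_\bX I'(f^{(m)}_\bX(A):E|\rho)\le\frac{c_s}{s}\,e^{s(\ln M-\widetilde H_{1+s}(A|E|\rho))}+\delta .
\end{equation}
The same ensemble satisfies
\begin{equation}\label{trace}
\rE_\bX d_1'(f^{(m)}_\bX(A):E|\rho)\le 2^{(m+1-H_{\min}(A|E|\rho))/2}+\delta .
\end{equation}
\end{thm}

The following elementary lemma shows why the term $\delta$ is needed.

\begin{lem}\label{conv}
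If an ensemble with a $d$-bit seed satisfies \eqref{main} for one $m\ge1$ and all $\rho$, then $2^{-d}\ln2\le2^{m+1-n}+\delta$.
\end{lem}
\begin{proof}
Fix one value of the seed, and let $\Omega$ be the union of the $2^{m-1}$ largest fibres of the corresponding function.
Then $|\Omega|\ge2^{n-1}$.
Let $A$ be uniform on $\Omega$ and let $E$ be trivial.
For the fixed seed we have $I'\ge\ln2$, whereas $J(2^m|\rho)=\ln(1+2^m/|\Omega|)\le2^{m+1-n}$.
\end{proof}

We now turn to $N$ copies of a state $\rho$ whose classical part has $n_0$ bits, so that $n=n_0N$.
For a rate $0<R\le n_0\ln2$, let $m_N=\lfloor NR/\ln2\rfloor$ and
\[
e_H(\rho|R):=\sup_{0<s\le1}s\bigl(\widetilde H_{1+s}(A|E|\rho)-R\bigr).
\]
Fix $\theta>0$ and take $\delta=e^{-N\theta}$.
Because $\widetilde H_{1+s}$ is additive, \eqref{renyi} gives
\[
\liminf_{N\to\infty}-\frac1N\ln\rE_\bX I'(f^{(m_N)}_\bX(A):E|\rho^{\otimes N})\ge\min\{\theta,e_H(\rho|R)\}.
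\]
The ensembles depend on neither $\rho$ nor $R$.
By \eqref{seed}, the seed length per copy is asymptotically $O(\theta\log^3(2+n_0/\theta))$, which vanishes as $\theta\to0$.
By Lemma \ref{conv}, Condition \ref{C1} requires at least $\min\{\theta/\ln2,n_0\}$ bits per copy.
When $\theta\ge e_H(\rho|R)$ and $R\ge\frac{d}{ds}s\widetilde H_{1+s}(A|E|\rho)|_{s=1}$, no sequence of functions has a larger exponent \cite[Theorem 3]{LYH}.

\section{Comparison with earlier ensembles}\label{s4}
Let $1\le m<n$.
A universal$_2$ ensemble needs $d\ge m$ seed bits, because some pair of inputs collides with probability at least $2^{-d}$.
It also needs $d\ge n-m-2$, by Lemma \ref{conv} with $\delta=0$.
The almost universal ensembles of \cite{TSSR} and the dual universal ensembles of \cite{HT} shorten the seed, but it remains linear in $n$ when both $m$ and $n-m$ are.
For $\delta=1/\mathrm{poly}(n)$, Theorem \ref{th1} reduces this length to $O(\log^3n)$.

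De, Portmann, Vidick and Renner \cite{DPVR} proved that Trevisan's extractor is quantum-proof.
For a prescribed min-entropy $k$, it extracts $m=k-4\log(1/\delta)-O(1)$ bits with trace distance $\delta$ and seed length $O(\ell^2\log m)$.
When $m\ge n^{\Omega(1)}$, the length \eqref{seed} is of no larger order.
With this seed, \eqref{trace} gives $k-2\log(1/\delta)-O(1)$ bits with error $O(\delta)$ for all $k$ at once, and \eqref{main} also covers states whose entropy is smaller than the key length.

Ben-Aroya and Ta-Shma \cite{BT} obtained logarithmic seeds for entropy rates above $1/2$, and Cheng and Wu \cite{ChengWu} did so for every constant entropy rate.
These seeds are shorter than ours, but those extractors give up a constant fraction of the entropy.

\section{Equivocation rate}\label{s5}
When the key is longer than the conditional entropy, the relevant quantity is Eve's remaining uncertainty.
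Combining \eqref{main} with \eqref{J2} gives the following theorem.

\begin{thm}\label{th2}
For every $m\le n$, every $\rho$ and every $s\in(0,1]$, the ensemble of Theorem \ref{th1} satisfies
\[
\rE_\bX H(f^{(m)}_\bX(A)|E|\rho)\ge\min\{m\ln2,\widetilde H_{1+s}(A|E|\rho)\}-c_s/s-\delta .
\]
\end{thm}

Take $\delta=1/2$, apply the theorem to $\rho^{\otimes N}$, and let $N\to\infty$ and then $s\to0$.
Every function with $m$ output bits has $H(f(A)|E)\le\min\{m\ln2,H(A|E)\}$.
Hence
\[
\lim_{N\to\infty}\frac1N\rE_\bX H(f^{(m_N)}_\bX(A)|E|\rho^{\otimes N})=\min\{R,H(A|E|\rho)\}.
\]
Thus a seed of $O(\log^3N)$ bits attains the optimal rate found in \cite{Hay}, simultaneously for all $\rho$ and $R$.

\section{Conclusion}
The leakage bound of universal$_2$ hashing holds, up to an additive error $\delta$, for a linear ensemble with $O(\log(n/\delta)\log^3n)$ seed bits.
One ensemble serves all key lengths and all states with a finite-dimensional eavesdropper.

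We have not optimized the constants, and we do not claim that \eqref{seed} is optimal.
Its last factor comes only from Lemma \ref{tre}, which is used at a constant entropy rate.
Any linear extractor with the same guarantee and seed length $d$ would give the seed length $O(\tau(d+\ell))$.

\appendix
\section{Min- and max-entropies of sources}\label{aA}
We shall decompose square roots of states linearly.
A \emph{source} is a family $V=(V_a)$ of matrices with $\dim\mathcal H_E$ rows.
It represents the unnormalized state $\rho_a=V_aV_a^*$.
Sources and functions of $a$ may depend on public seeds.
Put $\langle U,V\rangle=\rE\sum_a\Tr U_a^*V_a$ and $\|V\|^2=\langle V,V\rangle$, where $\rE$ averages over the seeds.

Let $G$ and $S$ be functions of $a$.
A \emph{list of size $L$ for $G$ given $S$} is a family of operators $W_{s,g}$ on $\mathcal H_E$, possibly depending on the seeds, such that $\sum_gW_{s,g}W_{s,g}^*\le LI$ for every $s$.
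It acts by $(WV)_a=W_{S(a),G(a)}V_a$.
With $W$ ranging over lists of size $1$, define
\[
\gamma(G|S)_V=\max_W\|W^*V\|,\qquad \beta(G|S)_V=\min\{\|U\|:V=WU\}.
\]
Thus $\gamma^2$ is the probability of guessing $G$ from $S$, $E$ and the seeds.
We omit $S$ when it is constant.
Both $\gamma^2$ and $\beta^2$ are sums over the values of $S$ and averages over the seeds.
For a list of size $L$, the definitions give
\begin{equation}\label{basic}
\|W^*V\|\le\sqrt L\,\gamma_V,\qquad \beta_{WV}\le\sqrt L\,\|V\|,\qquad |\langle U,V\rangle|\le\gamma_U\beta_V .
\end{equation}
The smooth min- and max-entropies are
\[
\hl^{\ep}(G|S)=\sup_{\|V'-V\|\le\ep}\bigl(-\log\gamma(G|S)_{V'}^2\bigr),\qquad
\hu^{\ep}(G|S)=\inf_{\|V'-V\|\le\ep}\log\beta(G|S)_{V'}^2 ,
\]
where $V'$ may depend on the seeds drawn so far.

\begin{lem}\label{mono}
(i) $\gamma$ and $\beta$ are norms in $V$.

(ii) If $S$ is a function of $S'$ and $G'$ is a function of $(G,S')$, then $\beta(G'|S')\le\beta(G|S)$.

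(iii) Let $Z$ take at most $2^r$ values. Then $\beta(A|S)\le2^{r/2}\beta(A|S,Z)$.
If $G$ is a function of $(G',S,Z)$, then $\gamma(G'|S)\le\gamma(G'|S,Z)\le2^{r/2}\gamma(G|S)$.
\end{lem}
\begin{proof}
We use the fact that $WW^*\le N$ implies $W=N^{1/2}K$ for a contraction $K$.

(i) Only the triangle inequality for $\beta$ needs a proof.
Let $V_i=W_iU_i\ne0$, $t_i=\|U_i\|/(\|U_1\|+\|U_2\|)$ and $N=t_1W_1W_1^*+t_2W_2W_2^*$.
Factoring the row $(\sqrt{t_1}W_1,\sqrt{t_2}W_2)$ gives $V_1+V_2=N^{1/2}U$ with $\|U\|^2\le\sum_i\|U_i\|^2/t_i=(\|U_1\|+\|U_2\|)^2$.

(ii) Given a list $W$ for $G$, put $N_{s',g'}=\sum_{g\mapsto g'}W_{s,g}W_{s,g}^*$ and factor $W$ through $N^{1/2}$.

(iii) A list $W_{s,z,a}$ of size $1$ gives the list $W_{s,Z(a),a}$ of size $2^r$.
Additional side information cannot decrease a guessing probability.
Finally, given a list $W_{s,z,g'}$ of size $1$, put $N_{s,g}=\sum_{(z,g')\mapsto g}W_{s,z,g'}W_{s,z,g'}^*$.
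Then $N^{1/2}$ has size $2^r$ and $\|W^*V\|\le\|N^{1/2}V\|$.
\end{proof}

\begin{lem}\label{split}
For every $V$, $G$, $S$ and $L>0$ there is a list $Q$ with $0\le Q_{s,g}\le I$, $\sum_gQ_{s,g}\le LI$ and $\gamma(G|S)_{V-QV}\le L^{-1/2}\|V\|$.
\end{lem}
\begin{proof}
Let $N$ minimize $\langle V,(I+N)^{-1}V\rangle$ subject to $N_{s,g}\ge0$ and $\sum_gN_{s,g}\le LI$.
Put $Q=N(I+N)^{-1}$ and $V'=V-QV=(I+N)^{-1}V$.
Differentiating in the direction of any other feasible $N'$ gives $\langle V',N'V'\rangle\le\langle V',NV'\rangle\le\|V\|^2$.
The maximum of the left side over $N'$ is $L\gamma(G|S)_{V'}^2$.
\end{proof}

The next lemma adapts two of the chain rules of \cite{VDTR} to our smoothing.

\begin{lem}\label{chain}
Let $\|V\|\le1$ and $\ep>0$.
Let $Z$ be a function of $(G,S)$ in \eqref{c1}, and a function of $G$ in \eqref{c2}. Then
\begin{align}
\hu^{3\ep}(G|S,Z)&\le\hu^{\ep}(G|S)-\hl^{\ep}(Z|S)+2\log(1/\ep),\label{c1}\\
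\hl^{3\ep}(Z)&\ge\hl^{\ep}(G)-\hu^{\ep}(G|Z)-4\log(1/\ep).\label{c2}
\end{align}
\end{lem}
\begin{proof}
We may assume $\|V\|>\ep$.
Let $V_1$ and $V_2$ be within $\ep$ of $V$.

For \eqref{c1}, write $V_1=WU$ with $\|U\|=\beta(G|S)_{V_1}$, and put $L=\ep^2/\gamma(Z|S)_{V_2}^2$.
Let $\Pi_{s,z}$ be the spectral projection of $\sum_{g\mapsto z}W_{s,g}W_{s,g}^*$ for the eigenvalues above $1/L$.
It is a list of size $L$, so $\|\Pi V_2\|\le\ep$.
The source $V'=(I-\Pi)V_1$ satisfies $\|V-V'\|\le\|\Pi V\|+\ep\le3\ep$.
Since $(I-\Pi)W$ is a list of size $1/L$ for $G$ given $(S,Z)$, we have $\beta(G|S,Z)_{V'}\le L^{-1/2}\|U\|$.

For \eqref{c2}, put $L=\ep^4/(\gamma(G)_{V_1}\beta(G|Z)_{V_2})^2$ and take $Q$ from Lemma \ref{split} for $V$ and $Z$.
If $W$ is a list of size $1$ for $G$ given $Z$, then $Q^2W$ is a list of size $L$ for $G$.
Hence $|\langle QV_1,QV_2\rangle|\le\ep^2$ by \eqref{basic}.
It follows that $\|QV\|^2\le2\ep^2+2\ep\|QV\|$, so $\|QV\|\le3\ep$.
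Moreover $\gamma(Z)_{V-QV}\le L^{-1/2}$.
\end{proof}

Call a seed-independent source \emph{$k$-flat} if $\|V\|\le1$, $\beta(A)_V\le2^{k/2}$ and $\gamma(A)_V\le2^{-k/2}$.
Let $V$ be seed-independent with $\|V\|\le1$.
For $0\le k<n$, take $Q_k$ from Lemma \ref{split} with $G=A$ and $L=2^k$.
Put $Q_{-1}=0$ and $Q_n=I$; these satisfy the same conclusions.
Then
\begin{equation}\label{flat}
V=\sum_{k=0}^nV^{(k)},\qquad V^{(k)}=Q_kV-Q_{k-1}V=(V-Q_{k-1}V)-(V-Q_kV).
\end{equation}
The first expression bounds $\beta$ and the second bounds $\gamma$.
By the triangle inequality, $V^{(k)}/3$ is $k$-flat.

An ensemble $F$ is a \emph{$(k,\ep)$-extractor} if $\rE\,d_1'(F(A):E|\rho)\le\ep$ for all states with $H_{\min}(A|E|\rho)\ge k$.
For a source, let $d_1'(Z|S)_V$ denote the criterion $d_1'$ for $Z$ when Eve also holds $S$, averaged over the seeds.
If the seed of $F$ is independent of $V$, $G$ and $S$, then
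\begin{equation}\label{hom}
d_1'(F(G)|S)_V\le\ep\|V\|^2+2^{k+1}\gamma(G|S)_V^2 .
\end{equation}
Indeed, fix $S$ and the other seeds.
Either $\gamma^2\le2^{-k}\|V\|^2$ and the extractor applies, or $d_1'\le2\|V\|^2\le2^{k+1}\gamma^2$.

We need two known forms of leftover hashing.
First, suppose that $F$ has $p$ output bits and collision probability at most $(1+\eta)2^{-p}$.
Then the argument of \cite{Ren,TSSR} gives
\begin{equation}\label{lhl}
\rE\,d_1'(F(A):E|\rho)\le\sqrt{2\bigl(2^{p-H_{\min}(A|E|\rho)}+\eta\bigr)} .
\end{equation}
To check the constant, choose a state $\sigma_0$ with $\rho_a\le2^{-H_{\min}}\sigma_0$.
Put $\sigma=\sigma_0+\rho^E$ and $q(X)=\Tr(\sigma^{-1/4}X\sigma^{-1/4})^2$.
H\"older's inequality gives $(d_1')^2\le2^{p+1}\sum_zq(\omega_z-2^{-p}\rho^E)$.
The mean of the sum is at most $\sum_aq(\rho_a)+\eta2^{-p}q(\rho^E)\le2^{-H_{\min}}+\eta2^{-p}$.

Second, let $F:\bF_2^w\to\bF_2^p$ be a random linear surjection.
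Suppose that each nonzero linear functional vanishes on $\ker F$ with probability at most $\alpha2^{p-w}$.
Then $F$ is a $(k,\sqrt{\alpha2^{p-k}})$-extractor for every $k$ \cite{FS,HT}.
By scaling and the Cauchy--Schwarz inequality, for $V$ and $G$ independent of $F$,
\begin{equation}\label{dlhl}
d_1'(F(G))_V\le\sqrt{\alpha2^p}\,\gamma(G)_V\|V\| .
\end{equation}

\section{Moving the entropy to the front}\label{aB}
Padding the input with zeros, we assume that $n$ is a power of two.
For a sufficiently small absolute constant $c_0\in(0,1]$, fix
\[
\ep=c_0(\delta/n)^4,\qquad \lambda=\lceil\log(1/\ep)+10\log n+32\rceil,\qquad \ep_0=2^{-\lambda},\qquad \Delta=2^{16}\lambda\tau .
\]
Note that $\ell\le\lambda=O(\ell)$ and $\tau\le\log n+2$.

The first lemma is Trevisan's extractor \cite{Tre}, with the weak designs and multilinear codes of \cite{RRV}, analysed as in \cite{DPVR}.

\begin{lem}\label{tre}
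For $4\lambda\le\kappa\le w\le n$, there is a linear $(27\kappa,2^{-4\lambda})$-extractor $\bF_2^w\to\bF_2^\kappa$ with seed length $O(\lambda\min\{\lambda,\tau^2\})$.
\end{lem}
\begin{proof}
Put $p=4\lambda$ and let $\bF$ be the field with $2^{7p}$ elements.
Encode the input $x$, linearly and injectively, as a function $P_x(\alpha_1,\dots,\alpha_v)\in\bF$ in one of two ways.
In the first, $v=\tau$ and $P_x$ is a multilinear polynomial over $\bF$.
In the second, $v=7p$, the $\alpha_u$ are the bits of one element of $\bF$, and $P_x$ is a polynomial of degree less than $w$ in that element.

In both cases, a nonzero $P_x$ vanishes at a random point with probability at most $n2^{-7p}\le2^{-6p}$.
Hence, for uniform $c\in\bF$, the first $p$ bits of $cP_x(\alpha)$ have collision probability at most $(1+2^{-5p})2^{-p}$.
Also, when all but $j$ of the variables are fixed, the restriction of $P_x$ is described by $7p\,2^j$ bits.

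Let $t=\lceil\kappa/p\rceil$.
Choose maps $\phi_1,\dots,\phi_t$ from $\{1,\dots,v\}$ to itself such that
\[
\sum_{j<i}2^{|\{u:\phi_i(u)=\phi_j(u)\}|}\le3(i-1)\qquad\text{for all }i.
\]
For a random $\phi_i$ the sum has mean $(1+1/v)^v(i-1)$, so the method of conditional expectations finds such maps.
The seed consists of $c$ and a $v\times v$ array $(\alpha_{u,u'})$.
The $i$th output block is the above hash value at the point $(\alpha_{u,\phi_i(u)})_u$.

Fix $i$ and all array entries not used by block $i$.
The earlier blocks are determined by the remaining seed and by restrictions of $P_x$ that do not depend on this seed.
These restrictions take at most $21p(i-1)\le21\kappa$ bits.
Given them, the min-entropy is at least $6\kappa\ge6p$.
By \eqref{lhl}, block $i$ is within $2^{1-5p/2}$ of uniform given the earlier blocks and $E$.
Summing over the $t\le2^p$ blocks gives an error of at most $2^{-p}$.
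Keep the first $\kappa$ bits, and use the encoding with the shorter seed.
\end{proof}

The next lemma is a form of the duality between privacy amplification and data compression \cite{Renes}.

\begin{lem}\label{dual}
Let $\cK\subseteq\bF_2^w$ be a random subspace of fixed dimension, and suppose that the restriction of linear functionals $\xi\mapsto\xi|_\cK$ is a $(k,\ep')$-extractor.
Let $G$ take values in $\bF_2^w$, and let $V$, $G$, $S$ be independent of $\cK$.
Then there is a source $V'$ with
\[
\beta(G|S,G+\cK)_{V'}\le\|V\|,\qquad \|V-V'\|^2\le\ep'\|V\|^2+2^{k+1-w}\beta(G|S)_V^2 .
\]
\end{lem}
\begin{proof}
It suffices to treat each value of $S$ and of the other seeds separately.
Let $V_g$ be the row of all $V_a$ with $G(a)=g$, and write $V_g=W_gU_g$ with $\|U\|=\beta(G)_V$.
Consider the unnormalized classical-quantum state given by the block matrices
\[
\hat\rho_\xi=2^{-w}\bigl((-1)^{\xi(g-g')}V_g^*V_{g'}\bigr)_{g,g'} .
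\]
Its total trace is $\|V\|^2$.
The row $((-1)^{\xi(g)}W_g)_g$ is a contraction, so $\hat\rho_\xi\le2^{-w}\bigoplus_gU_g^*U_g$.
Thus the probability of guessing $\xi$ is at most $2^{-w}\beta(G)_V^2$.

The marginal of this state is $\Gamma_0=\bigoplus_gV_g^*V_g$.
Put $\Gamma_\cK=(1[g-g'\in\cK]\,V_g^*V_{g'})_{g,g'}$.
The sum of $\hat\rho_\xi$ over a fixed value of $\xi|_\cK$ equals $\Gamma_\cK/|\cK|$, up to conjugation by a diagonal sign matrix that fixes $\Gamma_0$.
So \eqref{hom} gives
\[
\rE\|\Gamma_\cK-\Gamma_0\|_1\le\ep'\|V\|^2+2^{k+1-w}\beta(G)_V^2 .
\]
For a coset $z$ of $\cK$, let $\Gamma_z$ be its block of $\Gamma_\cK$.
Take the polar decomposition of the row $(V_g)_{g\in z}=(W'_g)_{g\in z}\Gamma_z^{1/2}$, and put $V'_g=W'_g(V_g^*V_g)^{1/2}$.
Since $\sum_{g\in z}W'_gW_g'^*\le I$, factoring $W'_g$ through $(W'_gW_g'^*)^{1/2}$ proves the first claim.
The Powers--St{\o}rmer inequality \cite{PS} gives $\|V-V'\|^2\le\rE\|\Gamma_\cK^{1/2}-\Gamma_0^{1/2}\|_2^2\le\rE\|\Gamma_\cK-\Gamma_0\|_1$.
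\end{proof}

We now combine extractors and their transposes in one triangular matrix.
For a string $Y$, let $Y_{\le m}$ be its first $m$ bits and $Y_{(i,j]}$ its bits $i+1,\dots,j$.

\begin{lem}\label{block}
Let $w$ be a power of two with $2^{14}\lambda\le w\le n$.
There is a random invertible $w\times w$ matrix $B$ with seed length $O(\lambda\min\{\lambda,\tau^2\})$ that has the following properties.
Let $V$, $G$, $S$ be independent of $B$, with $\|V\|\le2$ and $G\in\bF_2^w$, and let $0\le m\le w$.

(i) If $\hl^0(G|S)\ge m+w/128$, then $\hl^{\ep_0}((BG)_{\le m}|S)\ge m-4\lambda$.

(ii) If $\hu^0(G|S)\le m-w/128$, then $\hu^{\ep_0}(G|S,(BG)_{\le m})\le2$.
\end{lem}
\begin{proof}
Divide the coordinates into $t=2^{12}$ blocks of length $\kappa=w/t$.
Then $\kappa\ge4\lambda$ and $29\kappa\le w/128$.
Take independent copies $F_1,\dots,F_t,F'_1,\dots,F'_t$ of the extractor of Lemma \ref{tre}, and denote their $\kappa\times\kappa$ blocks by $F_{ij}$ and $F'_{ij}$.
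Define
\[
B_{ii}=I,\qquad B_{ij}=F_{ij}+(F'_{ji})^T\quad(i<j),\qquad B_{ij}=0\quad(i>j).
\]
Put $\ep'=t2^{-4\lambda}\le\ep_0^2/16$.
In this proof, the subscripts of the vectors $y$ and $\xi$ refer to blocks.

(i) The $l$th block of $By$ is $F_l(0,y_{>l})+o_l$, where the offset $o_l=y_l+\sum_{j>l}(F'_{jl})^Ty_j$ does not depend on $F_l$.
The earlier output blocks and $o_l$ comprise $l\kappa$ bits.
They do not depend on $F_l$, and together with $y_{>l}$ they determine $y$.
Thus, if $y$ has min-entropy at least $(l+27)\kappa$, then $y_{>l}$ has min-entropy at least $27\kappa$ given these bits.
Adding the errors over $l\le i$, we see that the first $i$ blocks of $B$ form an $((i+27)\kappa,\ep')$-extractor.

Take $i=\lceil m/\kappa\rceil$.
By \eqref{hom}, $d_1'((BG)_{\le m}|S)_V\le4\ep'+2^{1-\kappa}\le\ep_0^2/2$.
Apply Lemma \ref{split} to $(BG)_{\le m}$ given $S$, with $L=2^m\ep_0^2/8$.
Then
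\[
\|QV\|^2\le\langle V,QV\rangle\le\ep_0^2/2+4L2^{-m}=\ep_0^2 ,
\]
and $\gamma^2_{V-QV}\le4/L\le2^{4\lambda-m}$.

(ii) Take $i=\lfloor m/\kappa\rfloor$.
Write the first $i$ block rows of $B$ as $(B_1,B_2)$ with $B_1$ square, and let $\cK$ be their kernel.
It is parametrized by $y_{>i}$ through $y_{\le i}=B_1^{-1}B_2y_{>i}$.
Hence $\xi|_\cK$ is represented by $\xi_{>i}+B_2^T\tilde\xi$, where $\tilde\xi=(B_1^T)^{-1}\xi_{\le i}$.
Its block $j>i$ is
\[
F'_j(\tilde\xi,0)+o'_j,\qquad o'_j=\xi_j+\sum_{l\le i}F_{lj}^T\tilde\xi_l .
\]
The earlier blocks of $\xi|_\cK$, the offset $o'_j$ and $\xi_{>j}$ comprise $w-i\kappa$ bits.
Neither they nor $\tilde\xi$ depend on $F'_j$, and together with $\tilde\xi$ they determine $\xi$.
As before, $\xi\mapsto\xi|_\cK$ is a $(w-i\kappa+27\kappa,\ep')$-extractor.
Lemma \ref{dual} gives $V'$ with $\|V-V'\|^2\le4\ep'+2^{1-\kappa}\le\ep_0^2$ and $\beta(G|S,G+\cK)_{V'}\le2$.
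Finally, $(BG)_{\le m}$ determines $G+\cK$.
\end{proof}

The margin in Lemma \ref{block} is a fixed fraction of the length.
Applying the lemma on staggered intervals of decreasing length reduces the margin to $\Delta$.

\begin{lem}\label{net}
There is a random invertible $n\times n$ matrix $\Phi$, with seed length \eqref{seed}, such that every $k$-flat source satisfies
\[
\hl^{\ep}((\Phi A)_{\le m})\ge\min\{m,k\}-\Delta,\qquad
\hu^{\ep}(A|(\Phi A)_{\le m})\le\max\{k-m,0\}+\Delta
\]
for all integers $0\le k,m\le n$.
\end{lem}
\begin{proof}
A \emph{layer} of width $w$ cuts the string into intervals, either at the multiples of $w$ or at the odd multiples of $w/2$.
It applies the matrix of Lemma \ref{block} to each interval.
The intervals have length $w$ or $w/2$, and those of equal length share one matrix.
Different layers have independent seeds.
A \emph{stage} consists of the two layers of width $w$, in the order just given.
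The map $\Phi$ runs the stages $w=n,n/2,\dots$ as long as $w\ge\Delta/2$.
There are at most $\tau$ stages, which gives \eqref{seed}.

Let $Y$ be the string after $r$ layers.
Put $\zeta=27^r\ep_0$, $\mu=12\lambda r$ and $\varphi(m)=\hl^{\zeta}(Y_{\le m})$.
Since $r\le2\tau$, we always have $3\zeta\le\ep$ and $\mu+2\lambda\le w/64$.
By Lemma \ref{mono}(iii), $\varphi(m)\le\varphi(m+1)\le\varphi(m)+1$.
Call an integer interval $[u,v]\subseteq[0,n]$ containing $k$ a \emph{bracket} if
\[
\varphi(u)\ge u-\mu,\qquad \varphi(v)\ge k-\mu .
\]
Initially $[0,n]$ is a bracket.
Below, all intervals are intersected with $[0,n]$.

Suppose that $[u,v]$ is a bracket and that the next layer has width $w$ and output $Z$.
Put $e=w/32$.
We claim that $[u-e,v+e]$ is a bracket after this layer.
We also claim that $[k-e,k+e]$ is one if $[u,v]\subseteq[i,j]$ for some interval $(i,j]$ of the layer.
Note that at every cut point $i$, the prefix $Z_{\le i}$ is a relabelling of $Y_{\le i}$.

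\emph{Left endpoint.}
For the first claim, choose an interval with $i\le u\le j$ and put $p=u$.
For the second, use the given interval and put $p=k$.
In both cases $\varphi(i)\ge i-\mu$ and $\varphi(j)\ge p-\mu$.
Let $m=\max\{0,p-e\}$.
If $m\le i$, the required bound follows from the bound at the cut point $i$.
Otherwise Lemma \ref{mono}(iii) gives
\[
\hl^{\zeta}(Y_{(i,j]}|Y_{\le i})\ge p-\mu-i\ge m-i+w/128 .
\]
The approximating source has norm at most $2$ and does not depend on the new seed.
We apply Lemma \ref{block}(i) to it, then \eqref{c1} twice, and then \eqref{c2}.
Using $k$-flatness, we get
\begin{align*}
\hl^{2\zeta}(Z_{(i,m]}|Y_{\le i})&\ge m-i-4\lambda, &
\hu^{3\zeta}(A|Y_{\le i})&\le k-i+\mu+2\lambda,\\
\hu^{9\zeta}(A|Z_{\le m})&\le k-m+\mu+8\lambda, &
\hl^{27\zeta}(Z_{\le m})&\ge m-\mu-12\lambda .
\end{align*}

\emph{Right endpoint.}
For the first claim, choose an interval with $i\le v\le j$ and put $p=v$.
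For the second, use the given interval and put $p=k$.
In both cases $\varphi(j)\ge k-\mu$ and $\varphi(i)\ge k-(p-i)-\mu$.
Let $m=\min\{n,p+e\}$.
If $m\ge j$, the bound at the cut point $j$ suffices.
Otherwise \eqref{c1} and Lemma \ref{mono}(ii) give
\[
\hu^{3\zeta}(Y_{(i,j]}|Y_{\le i})\le p-i+\mu+2\lambda\le m-i-w/128 .
\]
Lemma \ref{block}(ii) yields $\hu^{4\zeta}(Y_{\le j}|Z_{\le m})\le2$.
Then \eqref{c2} with $G=Y_{\le j}$ yields $\hl^{12\zeta}(Z_{\le m})\ge k-\mu-2-4\lambda$.
This proves both claims.

Next we show by induction that $[k-w/16,k+w/16]$ is a bracket after the stage of width $w$.
In the first stage, the first layer has a single interval, so the claims give radius $2e=w/16$.
In a later stage, we start from radius $w/8$.
The interior of $[k-w/4,k+w/4]$ contains at most one multiple of $w/2$, so at least one of the two layers does not cut it.
If the first layer does not, the radius becomes $e$ and then $2e$.
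Otherwise it becomes $w/8+e\le w/4$ and then $e$.

The final bracket has radius at most $\Delta/2$; this also holds if there is no stage.
Hence $\varphi(m)\ge\min\{m,k\}-\Delta/2-24\lambda\tau$ for all $m$.
This gives the first assertion, and \eqref{c1} gives the second.
\end{proof}

A prefix of $\Phi A$ may still lack $\Delta$ bits of entropy.
We remove this gap with an extractor for high entropy, in the spirit of \cite{GW,HT}.
Let $b=\Delta+\lceil4\log(1/\ep)\rceil=O(\ell\tau)$.
Pad $\Phi a$ with zeros and read it as symbols $y_1,y_2,\ldots\in\bF_{2^b}$.
With one further uniform seed $c\in\bF_{2^b}$, put
\[
z_i=y_i+cy_{i+1}.
\]
Let $g_r(a)$ be the first $r$ bits of $(z_1,z_2,\dots)$, and put $\eta=30n\ep$.

\begin{lem}\label{two}
Let $1\le r\le n$, and let $V$ be seed-independent with $\|V\|\le1$.

(i) If $\gamma(A)_V^2\le2^{-r-3b}$, then $d_1'(g_r(A))_V\le\eta$.

(ii) In general $V=V^++V^-$, where $V^+$ is seed-independent, $\|V^+\|\le1$ and $\gamma(A)_{V^+}^2\le2^{-r-3b}$.
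Moreover, $V^-$ is within $\eta$ of a source $V'$ with $\beta(A|g_r(A))_{V'}\le2^{4b}$.
\end{lem}
\begin{proof}
Put $i=\lceil r/b\rceil$ and $q=(i+1)b\le r+2b$, and use the decomposition \eqref{flat}.

(i) If $q\ge n$, then $\|V\|^2\le2^n\gamma(A)_V^2\le2^{-b}$, and the claim is trivial.
Otherwise $\|Q_qV\|\le2^{-b/2}\le\ep$ by \eqref{basic}.
Apply Lemma \ref{net} to each $V^{(k)}/3$ with $k>q$, and add the approximants.
This gives a source $V'$, independent of $c$, with
\[
\|V-V'\|\le4n\ep,\qquad \gamma((\Phi A)_{\le q})_{V'}\le3n2^{(\Delta-q)/2}.
\]
The kernel of $(y_1,\dots,y_{i+1})\mapsto(z_1,\dots,z_i)$ is the $\bF_{2^b}$-line through $(c^i,\dots,c,1)$.
A nonzero binary functional vanishes on this line only if $c$ is a root of a fixed nonzero polynomial of degree at most $i$.
So \eqref{dlhl} applies with $\alpha=i\le n$, and
\[
d_1'(g_r(A))_{V'}\le6n^{3/2}2^{(\Delta-b)/2}\le6n\ep .
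\]
Replacing $V'$ by $V$ changes $d_1'$ by at most $2\|V-V'\|(\|V\|+\|V'\|)\le24n\ep$.

(ii) Let $j=\min\{n,r+3b\}$, $V^-=Q_jV$ and $V^+=V-V^-$.
Apply Lemma \ref{net} to each $V^{(k)}/3$ with $k\le j$.
This gives $V'$ within $3(n+1)\ep\le\eta$ of $V^-$, with $\beta(A|(\Phi A)_{\le r})_{V'}\le3(n+1)2^{(3b+\Delta)/2}$.
The prefix $(\Phi A)_{\le r}$ is determined by $g_r(A)$, the rest of $z_i$, and $y_{i+1}$.
The last two comprise at most $2b$ bits.
By Lemma \ref{mono}, $\beta(A|g_r(A))_{V'}\le3(n+1)2^{3b}\le2^{4b}$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{aC}
We first record an integral formula.
For $\rho,\sigma\ge0$ and $t>0$, put
\[
\psi_t(\rho,\sigma):=\min_{0\le T\le I}\bigl[\Tr\sigma T+t\Tr\rho(I-T)\bigr]=\Tr\sigma-\Tr(\sigma-t\rho)_+ .
\]

\begin{lem}\label{int}
$\displaystyle\Tr\rho\,[\ln(\rho+\sigma)-\ln\rho]=\int_0^\infty\frac{\psi_t(\rho,\sigma)}{(1+t)^2}\,dt$.
\end{lem}
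\begin{proof}
After a change of variables, Frenkel's formula \cite{Fre} for $X,Y\ge0$ reads
\[
\Tr X(\ln X-\ln Y)=\Tr(X-Y)+\int_1^\infty\Bigl(\frac{\Tr(X-uY)_+}{u}+\frac{\Tr(Y-uX)_+}{u^2}\Bigr)du .
\]
Take $X=\rho$, $Y=\rho+\sigma$ and $u=1+t$.
\end{proof}

\paragraph{The ensemble.}
Let $P_a$ be the polynomial whose coefficients are the bits of $a$.
For independent uniform $c',c''\in\bF_{2^{10b}}$, let $\chi(a)$ be the first $9b$ bits of $c'P_a(c'')$.
For $m\le9b$, its first $m$ bits have collision probability at most $2^{-m}+n2^{-10b}\le(1+\ep)2^{-m}$.
Define $f_\bX(a)$ as the first $n$ bits of
\[
(\chi(a),z_1,z_2,\dots).
\]
Supplementing an extractor with an almost universal hash is a known way to reduce entropy loss \cite{RRV}.
The map $f_\bX$ is linear and computable in polynomial time.
Its seed consists of the seed of $\Phi$ and $O(b)$ further bits, so it has length \eqref{seed}.

Fix $\rho$ and $M=2^m$, and put
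\[
r=\max\{m-9b,0\},\qquad M_1=2^r,\qquad M_2=M/M_1,\qquad g=g_r,\qquad \omega_z=\sum_{a:g(a)=z}\rho_a .
\]

\paragraph{Reduction to tests.}
We average over $\chi$ as in \cite{Hay}.
Operator concavity and monotonicity of $\ln$ give
\begin{equation}\label{jensen}
\rE_\chi I'(f^{(m)}_\bX(A):E|\rho)\le\ep+\sum_a\Tr\rho_a\bigl[\ln(\rho_a+\omega_{g(a)}/M_2)-\ln(\rho^E/M)\bigr].
\end{equation}
For singular operators, this follows by adding a multiple of $I$ and passing to the limit.
If $r=0$, it already proves \eqref{main}.
So assume $r\ge1$, in which case $M_2=2^{9b}$.
Define
\[
\Psi(t)=\sum_a\psi_t(\rho_a,\rho^E/M),\qquad \widehat\Psi(t)=\rE\sum_a\psi_t(\rho_a,\omega_{g(a)}/M_2).
\]
The tests $T=0$ and $T=I$ show that $\Psi(t)\le t$ and $\widehat\Psi(t)\le2^n$.
By \eqref{jensen} and Lemma \ref{int},
\begin{equation}\label{diff}
\rE_\bX I'(f^{(m)}_\bX(A):E|\rho)-J(M|\rho)\le\ep+\int_0^\infty\frac{\widehat\Psi(t)-\Psi(t)}{(1+t)^2}\,dt .
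\end{equation}
We shall prove that, for all $t>0$,
\begin{equation}\label{goal}
\widehat\Psi(t)\le\Psi(t)+8\sqrt\eta\,(1+t).
\end{equation}

Fix $t$, and let $(T_a)$ be optimal tests for $\Psi(t)$.
They do not depend on the seed.
Put
\[
\overline T=\frac1{M_1}\sum_aT_a,\qquad T^z=\sum_{a:g(a)=z}T_a,\qquad \Theta=\overline T+\ep M_2I .
\]
Our aim is to modify the tests so that their sum over every fibre of $g$ is bounded by approximately $\Theta$.
Let $V_a=\rho_a^{1/2}$, take $V^+$, $V^-$, $V'$ from Lemma \ref{two}(ii), and put $\sigma^+=\sum_aV_a^+V_a^{+*}$.

\paragraph{The tests are evenly distributed.}
Let
\[
\nu=\int_0^\infty e^{-u\Theta}(\sigma^++\rho^E)e^{-u\Theta}\,du>0 .
\]
Then $\Theta\nu+\nu\Theta=\sigma^++\rho^E$, so $\Tr\nu\Theta\le1$.
Hence $\Tr\nu\overline T\le1$ and $\Tr\nu\le1/(\ep M_2)\le2^{-3b}$.
The operators $\nu^{1/2}T_a\nu^{1/2}/M_1$ have total trace at most $1$ and are bounded by $\nu/M_1$.
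They do not depend on the seed, so Lemma \ref{two}(i) applies to them.
Putting
\[
R_z=\nu^{-1/2}\bigl(\nu^{1/2}(T^z-\overline T)\nu^{1/2}\bigr)_+\nu^{-1/2}\ge0,
\]
we obtain
\begin{equation}\label{R}
T^z\le\Theta+R_z,\qquad \rE\frac1{M_1}\sum_z\Tr\nu R_z\le\eta .
\end{equation}

\paragraph{Removing the excess.}
We use the geometric-mean form \cite{RLD} of the Datta--Renner filter \cite{DR}:
\[
\Lambda_z=\Theta^{1/2}\bigl(\Theta^{1/2}(\Theta+R_z)\Theta^{1/2}\bigr)^{-1/2}\Theta^{1/2}.
\]
It satisfies $0\le\Lambda_z\le I$ and $\Lambda_z(\Theta+R_z)\Lambda_z=\Theta$.
Since $x^{-1/2}$ is operator convex, $\Lambda_z$ is a convex function of $R_z$, and so it dominates its tangent at $R_z=0$.
The derivative $\dot\Lambda$ there solves $\dot\Lambda\Theta+\Theta\dot\Lambda=-R_z$.
Therefore
\[
I-\Lambda_z\le\int_0^\infty e^{-u\Theta}R_ze^{-u\Theta}\,du,\qquad \Tr\sigma^+(I-\Lambda_z)\le\Tr\nu R_z .
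\]
Let $\Xi_z=(I-\Lambda_z)^{1/2}$, acting on sources through $z=g(a)$.
By Lemma \ref{two}(i) for $V^+$ and by \eqref{R},
\begin{equation}\label{plus}
\|\Xi V^+\|^2\le\eta+\rE\frac1{M_1}\sum_z\Tr\sigma^+(I-\Lambda_z)\le2\eta .
\end{equation}

\paragraph{Protecting the part of low entropy.}
The filter may disturb $V^-$, and we correct this with a small list.
Write $V'=WU$, where $\|U\|\le2^{4b}$ and $\sum_{a:g(a)=z}W_aW_a^*\le I$.
For $z=g(a)$, let $\Pi_a$ be the spectral projection of $\Xi_zW_aW_a^*\Xi_z$ for the eigenvalues above $\ep^22^{-8b}$.
Then
\begin{equation}\label{minus}
\sum_{a:g(a)=z}\Pi_a\le\ep^{-2}2^{8b}I,\qquad \|(I-\Pi)\Xi V'\|\le\ep .
\end{equation}
Define
\[
K_a=\Lambda_z+\Xi_z\Pi_a\Xi_z=I-\Xi_z(I-\Pi_a)\Xi_z,\qquad T'_a=K_aT_aK_a .
\]
Both operators lie between $0$ and $I$.
By \eqref{plus} and \eqref{minus}, $\|V-KV\|\le\sqrt{2\eta}+\eta+\ep$.
Since $\ep\le\eta\le1$,
\begin{equation}\label{first}
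\rE\sum_a\Tr\rho_a(T_a-T'_a)\le2\|V-KV\|\le7\sqrt\eta .
\end{equation}
The operator Cauchy--Schwarz inequality gives $T'_a\le(1+\ep)\Lambda_zT_a\Lambda_z+(1+\ep^{-1})\Xi_z\Pi_a\Xi_z$.
Summing over a fibre and using \eqref{R}, \eqref{minus} and $2^{-b}\le\ep^4$, we get
\[
\sum_{a:g(a)=z}T'_a\le(1+\ep)\Theta+2\ep^{-3}2^{8b}I\le(1+\ep)\overline T+4\ep M_2I .
\]
The right side does not depend on $z$, and $\sum_z\omega_z=\rho^E$.
Hence
\begin{equation}\label{second}
\sum_a\Tr\frac{\omega_{g(a)}}{M_2}T'_a\le(1+\ep)\sum_a\Tr\frac{\rho^E}{M}T_a+4\ep\le\sum_a\Tr\frac{\rho^E}{M}T_a+\ep t+4\ep ,
\end{equation}
where the last step uses $\Psi(t)\le t$.
Inserting the tests $T'_a$ into $\widehat\Psi(t)$ and applying \eqref{first} and \eqref{second} proves \eqref{goal}.

\paragraph{Completion of the proof.}
In \eqref{diff}, use \eqref{goal} when $1+t\le2^n/\ep$, and use $\widehat\Psi(t)-\Psi(t)\le2^n$ otherwise.
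This gives
\[
\rE_\bX I'(f^{(m)}_\bX(A):E|\rho)-J(M|\rho)\le2\ep+8\sqrt{30n\ep}\,\bigl(n+\ln(1/\ep)\bigr).
\]
Since $\ln(1/\ep)\le4\ep^{-1/4}$, the right side is $O(c_0^{1/4}\delta)$.
It is at most $\delta$ for a small absolute constant $c_0$.
This proves \eqref{main}, and \eqref{renyi} follows from \eqref{J1}.

For \eqref{trace}, write $k=H_{\min}(A|E|\rho)$.
We may assume $k\ge m-1$, since otherwise the right side exceeds $2$.
If $r\ge1$, then $k\ge r+3b$, so $g(A)$ is within $\eta$ of uniform by Lemma \ref{two}(i).
If $r=0$, this is trivial.
Given $g(A)$ and its seed, the min-entropy of $A$ is at least $k-r$.
Applying \eqref{lhl} to the first $m-r$ bits of $\chi$ and using the triangle inequality, we obtain
\[
\rE_\bX d_1'(f^{(m)}_\bX(A):E|\rho)\le\eta+\sqrt{2(2^{m-k}+\ep)}\le2^{(m+1-k)/2}+\delta .
\]
This completes the proof of Theorem \ref{th1}. \qed

\end{document}
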